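# Which Zeros Should Be Kept? The Exact Threshold for Variable Selection with Subsampled Rare-events Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Rare-events data are usually reduced by keeping all $N_1$ ones and a subsample of the zeros. Existing theory optimizes the probabilities with which the zeros are independently drawn. We ask how well variables can be selected when the zeros may be chosen in any way, after reading all of them and a small pilot sample of ones. For sparse logistic regression with $p=N_1^{\kappa}$ covariates and $c$ ones per retained zero, we find the exact signal threshold for consistent selection. It has three phases. If $\kappa\le1$, subsampling need not raise the full data threshold. If $\kappa\ge1+c$, no choice of zeros improves on independent sampling. In between, the squared threshold is inflated by exactly $\{1+\sqrt{c(\kappa-1)}\}^2/\kappa$. Every Poisson sampling function incurs a factor of at least $1+c$ in all three phases. The threshold is attained by a scale-invariant procedure that adds a vanishing feedback term to the sampling probabilities and then maximizes a penalized sampled conditional likelihood. The covariates may be correlated and non-Gaussian.

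## 1 Introduction

When ones are rare, their number governs the information in the data, and most zeros can be discarded (Wang, 2020). Reducing the zeros to the order of the number of ones inflates the variance. Wang et al. (2021) derived sampling probabilities that minimize this inflation for the weighted estimator, and improved that estimator through the maximum sampled conditional likelihood (MSCL). For sparse models, J. Wang et al. (2026) constructed scale-invariant probabilities and proved oracle properties of the adaptive lasso. They noted that their criterion addresses estimation and left open the design of probabilities for variable selection.

These designs draw observations independently given a pilot, as do those of Fithian and Hastie (2014), Imberg et al. (2023) and M. Wang et al. (2026). Yet the sampler passes over all the zeros, so it could notice that its subsample misrepresents a covariate and repair the damage. This matters for variable selection, since a misrepresented inactive covariate looks active. We therefore ask: *if any subsample of the zeros is allowed, how weak a signal can still be selected?*

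The answer depends on the dimension. Let $p=N_1^{\kappa+o(1)}$, keep $N_1/c$ zeros, and measure standardized coefficients in units of $\sqrt{2\log p/N_1}$. The full data threshold is then $1$. We prove that the threshold after the best subsampling is $\Delta_*$, where

$$
\Delta_*^2=\begin{cases}
1, & \kappa\le 1,\\[2pt]
\{1+\sqrt{c(\kappa-1)}\}^2/\kappa, & 1<\kappa<1+c,\\[2pt]
1+c, & \kappa\ge 1+c.
\end{cases}\tag{1}
$$

Thus the usual case-control variance factor $1+c$ is also a critical exponent: a careful choice of zeros helps until the dimension reaches $N_1^{1+c}$.

Sharp selection thresholds are known for Gaussian sequences (Butucea et al., 2018) and for association screening (Gao, 2019), where the observations are not chosen by inspection. Removing the sampling error of a few means is the classical purpose of balanced sampling (Deville and Tillé, 2004). To our knowledge, the threshold over arbitrary subsamples has not been studied. Our contributions are as follows.

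- We prove that selection fails below $\Delta_*$ for every subsampling rule and every selector.
- We give a scale-invariant procedure that succeeds above $\Delta_*$.
- We show that every Poisson sampling function is strictly suboptimal when $\kappa<1+c$. This includes the A-, L- and P-optimal functions of J. Wang et al. (2026).

Section 2 describes the model. Section 3 presents the threshold and the sampling method, and Section 4 the estimator. Section 5 gives numerical values of the threshold, and Section 6 concludes. All proofs are in the appendix.

## 2 Background and model setup

We write $\ell=\log p$, $|\cdot|$ for the Euclidean norm or the size of a set, $\|\beta\|_0$ for the number of nonzero entries, and $Ff=\int f\,dF$.

We condition on the responses. The $N_1$ ones and the $N_0$ zeros are independent samples from unknown laws $F_1$ and $F_0$ on $\mathbb R^p$. The logistic model is equivalent to

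$$
\frac{dF_1}{dF_0}(x)=\exp(a_{\rm t}+x^{\rm T}\beta_{\rm t}).
$$

The active set is $\mathcal A=\{j:\beta_{{\rm t},j}\ne0\}$. The *pilot* consists of the first $m$ ones and the first $m$ zeros.

A *subsampling rule* with budget $n$ reads the pilot and all the zeros, and may be randomized. It returns a list of at most $n$ indices of zeros, with repetitions allowed. It may attach a note of at most $n^{1+o(1)}$ bits, for example rounded weights or a list of $n$ screened variables. A *selector* computes $\hat{\mathcal A}$ from the pilot, all the ones, the listed indices and their covariates, and the note. As in the two-step algorithm of J. Wang et al. (2026), the rule learns about the ones only through the pilot. Some such restriction is needed, since a rule that reads everything could write the full data answer in its note.

A *Poisson rule* computes an arbitrary function $\pi:\mathbb R^p\to[0,1]$ from the pilot and keeps each remaining zero independently with probability $\pi(x)$. It has no note, as the selector can recompute $\pi$. Exceeding the budget counts as an error. A rule with expected size $n$ is covered by the budget $n+n^{2/3}$, which changes none of our constants.

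## 3 Selection threshold for subsampled rare-events data

Fix an integer $s\ge1$ and a constant $K\ge1$.

**Assumption 1.** As $N_1\to\infty$, we have $N_1/n\to c\in(0,\infty)$ and $\ell/\log N_1\to\kappa\in(0,\infty)$. Moreover $N_0/N_1\to\infty$, $\log N_0=O(\ell)$, $m/N_1\to0$ and $m/\ell^3\to\infty$.

**Assumption 2.** Let $x^\circ$ be $x$ with each coordinate standardized under $F_1$, and let $R$ be its covariance matrix under $F_1$. Then $R\succeq I/K$, and $F_1e^{u^{\rm T}x^\circ}\le e^{K|u|^2/2}$ for all $u$. Also $|\mathcal A|\le s$ and $\operatorname{Var}_{F_1}(x^{\rm T}\beta_{\rm t})\le K$.

**Assumption 3.** Every $\beta$ with $\|\beta\|_0<|\mathcal A|$ satisfies

$$
\operatorname{Var}_{F_1}\{x^{\rm T}(\beta-\beta_{\rm t})\}\ge(|\mathcal A|-\|\beta\|_0)\,\frac{2\Delta^2\ell}{N_1}.
$$

For $\Delta>0$, let $\mathcal P(\Delta)$ be the class of models satisfying Assumptions 2 and 3. It is invariant under shifts and rescalings of the covariates, and it allows strong and weak signals together. Assumption 3 is a variant of the separation condition of Shen et al. (2012). When $R=I$, it says that each active standardized coefficient has magnitude at least $\Delta\sqrt{2\ell/N_1}$.

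Define

$$
\psi(\gamma)=\max\{z+\sqrt c\,w:\ z^2+w^2\le1,\ w^2\le\gamma\},\qquad \gamma_*=\max(0,1-1/\kappa).\tag{2}
$$

The maximum is attained at $w^2=\min\{\gamma,c/(1+c)\}$ and $z^2=1-w^2$. Hence $\psi(\gamma_*)$ is the number $\Delta_*$ in (1).

**Theorem 1.** *Under Assumption 1, the following hold.*

1. *If $\Delta<\Delta_*$, every subsampling rule and every selector satisfy $\inf_{\mathcal P(\Delta)}\mathbb P(\hat{\mathcal A}=\mathcal A)\to0$.*
2. *If $\Delta>\Delta_*$, there are a scale-invariant rule, with an empty note, and a scale-invariant selector such that $\inf_{\mathcal P(\Delta)}\mathbb P(\hat{\mathcal A}=\mathcal A)\to1$.*

**Remark 1.** The full data threshold is $1$. For $\Delta<1$, the proof of part 1 gives the selector all the data. Conversely, a full data procedure can imitate part 2 with $c$ arbitrarily small. Subsampling therefore preserves the full data threshold if and only if $\kappa\le1$.

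Formula (2) has an informal reading. In units of $\sqrt{2\ell}$, the statistic of an inactive variable has noise $z$ from the ones and $\sqrt c\,w$ from the retained zeros. Among $p$ variables, the pairs $(z,w)$ fill the unit disk. The sampler sees $w$ but not $z$. About $p^{1-\gamma}$ variables have $w^2>\gamma$, and the choice of $n$ rows can repair about $n=p^{1/\kappa}$ of them.

### 3.1 Limitation of Poisson sampling

**Theorem 2.** *Under Assumption 1, if $\Delta<\sqrt{1+c}$, every Poisson rule and every selector satisfy*

$$
\inf_{\mathcal P(\Delta)}\mathbb P(\hat{\mathcal A}=\mathcal A\text{ and at most }n\text{ zeros are kept})\to0 .
$$

The function $\pi$ may depend on all covariates in any way. The gap $1+c-\Delta_*^2$ equals $c$ for $\kappa\le1$ and $(\sqrt c-\sqrt{\kappa-1})^2/\kappa$ for $1<\kappa<1+c$. No new optimality criterion for Poisson probabilities can close it.

### 3.2 Feedback sampling

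Consider a pool of $M$ points with uniform distribution $\mathbb P_M$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ of a function refer to $\mathbb P_M$, and a function is *centered* if its pool mean is zero. The following algorithm monitors a family $\mathcal H$ of centered functions and corrects only those whose sums become large.

**Algorithm 1 (feedback sampling with parameter $\gamma$).** Put $\Lambda=n/\ell^3$ and $J=\emptyset$. Split the $n$ draws into $\lceil\ell\rceil$ blocks of length at most $\lceil n/\ell\rceil$. In each block:

1. Let $S_{t-1}(h)$ be the sum of $h$ over the first $t-1$ draws of this block, and put
$$\varphi_t(x)=1-\Lambda^{-1}\sum_{h\in J}S_{t-1}(h)\,h(x).$$
Draw $X_t$ from the pool, with replacement, with probability proportional to $\varphi_t$ clipped to $[1/2,3/2]$.
2. At the end of the block, add to $J$ every $h\in\mathcal H$ whose sum over all draws so far exceeds $\sqrt{2\gamma n\ell}$ in absolute value.

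Let $S(f)$ denote the sum of $f$ over all $n$ draws.

**Theorem 3.** *Let $n=p^{1/\kappa+o(1)}$, $M\le p^{O(1)}$, $|\mathcal H|\le p^{1+o(1)}$ and $\gamma>\gamma_*$. Suppose $\|h\|_2\le1$ and $\|h\|_\infty\le\ell$ for $h\in\mathcal H$. There is an event $\mathcal E$, of probability tending to one, with the following properties.*

1. *On $\mathcal E$, every $\varphi_t$ satisfies $\|\varphi_t-1\|_\infty\le\ell^{-1/4}$, and*
$$\max_{h\in\mathcal H}|S(h)|\le\{\sqrt\gamma+o(1)\}\sqrt{2n\ell}.$$
2. *For each constant $C$, uniformly over $|\lambda|\le C\sqrt{\ell/n}$ and centered $f$ with $\|f\|_2\le C$ and $\|f\|_\infty\le\ell^2$,*
$$\mathbb E\{e^{\lambda S(f)}1_{\mathcal E}\}\le\exp[\{1+o(1)\}\,n\lambda^2\|f\|_2^2/2].$$

For $\kappa>1$, part 1 has the order $\sqrt{n\log(p/n)}$ of Spencer (1985). Linear feedback comes from the self-balancing walk of Alweiss et al. (2021), and is related to the online thinning of Dwivedi et al. (2019). Protecting only the constraints that become tight is an idea of Lovett and Meka (2015). What we need beyond these works is that both leading constants hold at once, since they produce the two constraints in (2).

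## 4 Penalized MSCL selection

We first form a large pool by local case-control sampling (Fithian and Hastie, 2014), so that the pooled zeros resemble the ones. We then apply Algorithm 1.

**Algorithm 2 (selection with parameters $\gamma$ and $\tau$).**

1. Let $(\hat a,\hat\beta_{\rm pl})$ maximize the logistic log-likelihood of the pilot subject to $\|\beta\|_0\le s$.
2. Put each non-pilot zero in the pool independently with probability $\pi(x)=\min\{1,\rho\exp(\hat a+x^{\rm T}\hat\beta_{\rm pl})\}$, where $\rho=\sqrt{n/N_0}$.
3. Standardize the covariates in the pool. Join two covariates by an edge if their pool correlation exceeds $1/\ell$ in absolute value. For each connected set of at most $s$ covariates, including singletons, take all their nonzero linear combinations with integer coefficients in $[-\ell,\ell]$. Scale these to unit pool variance to obtain $\mathcal H$.
4. Draw $n$ zeros by Algorithm 1.
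5. Summing over these draws and the non-pilot ones, form
$$L(\alpha,\beta)=\sum_i\Big[y_i(\alpha+x_i^{\rm T}\beta)-\log\{1+e^{\alpha+x_i^{\rm T}\beta}/\pi(x_i)\}\Big].$$
Return the support $\hat{\mathcal A}$ of a maximizer of $L(\alpha,\beta)-\tau^2\ell\,\|\beta\|_0/(1+c)$ subject to $\|\beta\|_0\le s$.

The function $L$ is the MSCL objective of Wang et al. (2021). Its offset corrects for $\pi$ and deliberately ignores the feedback. Every step is invariant under shifts and rescalings of individual covariates. If a step is undefined, which has probability tending to zero, the output is arbitrary.

**Theorem 4.** *Under Assumption 1, if $\gamma>\gamma_*$ and $\psi(\gamma)<\tau<\Delta$, Algorithm 2 satisfies $\inf_{\mathcal P(\Delta)}\mathbb P(\hat{\mathcal A}=\mathcal A)\to1$.*

Since $\psi$ is continuous, this proves part 2 of Theorem 1.

**Remark 2.** Two simplifications are proved along with Theorem 4. If $c\le1$, it suffices to monitor the $p$ standardized covariates. If $\sqrt{1+c}<\tau<\Delta$, nothing needs monitoring. Independent draws from the pool are therefore optimal when $\kappa\ge1+c$.

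### 4.1 Computational complexity

Suppose $c\le1$, so that at least as many zeros as ones are kept, and monitor only the covariates. Forming and standardizing the pool costs $O(N_0s+Mp)$. Each draw can be made by rejection sampling with at most three proposals on average, so Algorithm 1 has expected cost $O(np)$. As $M=o_P(N_0)$, the sampling costs less than one pass over the full design matrix. Steps 1 and 5 each need $O(p^s)$ logistic fits with at most $s$ covariates. For general $c$, the pool correlations add $O(Mp^2)$, and $|\mathcal H|=p\ell^{O(1)}$ with probability tending to one.

## 5 Numerical values

The table evaluates $\Delta_*^2$ from (1); it does not report simulations. The last column is the lower bound for Poisson rules at every $\kappa$.

| | $\kappa\le1$ | $1.1$ | $1.25$ | $1.5$ | $2$ | $5$ | Poisson |
|---|---|---|---|---|---|---|---|
| $c=1$ | 1 | 1.57 | 1.80 | 1.94 | 2 | 2 | 2 |
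| $c=4$ | 1 | 2.42 | 3.20 | 3.89 | 4.50 | 5 | 5 |

For a balanced subsample with $p\le N_1$, feedback halves the squared signal that is required. The advantage falls quickly once $p$ exceeds $N_1$, because (1) has a square-root singularity at $\kappa=1$. It disappears at $p=N_1^2$.

## 6 Conclusion and limitations

We determined the exact cost of subsampling zeros for variable selection. The cost is avoidable up to dimension $N_1$, reducible up to dimension $N_1^{1+c}$, and irreducible beyond. The analysis has the following limitations.

- The sparsity bound $s$ is fixed, and the pilot contains a vanishing fraction of the ones.
- The lower bound concerns actual rows with a short note. For $\kappa>1$, it does not cover summaries of $p$ real numbers, such as the full data score.
- The results are first-order asymptotics, and the logarithmic factors in Algorithm 1 are not tuned for finite samples.
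- The selector uses an $\ell_0$ penalty. We have not shown that the adaptive lasso attains the same constant.

## Appendix: Details of mathematical proofs

"With high probability" means with probability tending to one. Put $N_1'=N_1-m$ and $b=\Delta\sqrt{2\ell/N_1}$, and let $e_j$ be the $j$th unit vector. Both lower bounds use the models

$$
F_0=N(\mu,I),\qquad F_1=N(\mu+be_j,I).\tag{3}
$$

These have $\mathcal A=\{j\}$ and belong to $\mathcal P(\Delta)$ for large $N_1$.

### A.1 Two lemmas for the lower bounds

**Lemma 1.** *Let $P_0,\dots,P_p$ be laws of the selector's input, let $\mathcal L_j=dP_j/dP_0$, and let $\mathcal C$ be an event. If $p^{-1}\sum_{j=1}^pP_j(\mathcal L_j>p^{1-\epsilon},\mathcal C)\to0$ for some $\epsilon>0$, then $p^{-1}\sum_{j=1}^pP_j(\hat{\mathcal A}=\{j\},\mathcal C)\to0$.*

*Proof.* We have $P_j(\hat{\mathcal A}=\{j\},\mathcal L_j\le p^{1-\epsilon})\le p^{1-\epsilon}P_0(\hat{\mathcal A}=\{j\})$, and the last probabilities sum to at most one. ∎

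We use the entropy decay of the Ornstein–Uhlenbeck semigroup (Bakry et al., 2014, Chapter 5). If $Z\sim N(0,1)$ is independent of $X$ and $0\le\varrho<1$, then

$$
{\rm KL}\{\varrho X+\sqrt{1-\varrho^2}\,Z\,\|\,N(0,1)\}\le\varrho^2\,{\rm KL}\{X\,\|\,N(0,1)\}.\tag{4}
$$

Combining such a contraction with a sum over coordinates is a technique from distributed estimation; see Braverman et al. (2016).

**Lemma 2.** *Let $E\in\mathbb R^p$ be random with ${\rm KL}\{E\,\|\,N(0,I)\}=B<\infty$. Let $T=Z+\sqrt{c'}E$, where $c'>0$ and $Z\sim N(0,I)$ is independent of $E$. Let $T_{-j}$ be $T$ without its $j$th entry. Then*

$$
\sum_j\mathbb E\,{\rm KL}\{{\rm law}(E_j\mid T_{-j})\,\|\,N(0,1)\}\le(1+c')B .
$$

*Proof.* Let $P$ be the law of $(E,T)$, and $Q$ the corresponding law when $E\sim N(0,I)$. Write $D(X\mid Y)=\mathbb E_P{\rm KL}(P_{X|Y}\|Q_{X|Y})$. The pairs $(E_j,T_j)$ are independent under $Q$, so the $j$th summand is $d_j=D(E_j\mid T_{-j})$. It is finite because $D(E,T)=D(E)=B$.

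Given $(E_j,T_{-j})$, the variable $T_j$ has the same law under $P$ and $Q$. The chain rule and (4), applied conditionally on $T_{-j}$, give

$$
d_j=D(E_j,T_j\mid T_{-j})=D(T_j\mid T_{-j})+D(E_j\mid T)\le\frac{c'}{1+c'}\,d_j+D(E_j\mid T).
$$

Since $Q_{E|T}$ is a product measure, $\sum_jD(E_j\mid T)\le D(E\mid T)\le B$. ∎

### A.2 Proof of Theorem 1, part 1

If $\Delta<1$, take $\mu=0$ in (3), reveal all the data, and let $P_0$ have no signal. Under $P_j$ we have $\log\mathcal L_j\sim N(\Delta^2\ell,2\Delta^2\ell)$, so Lemma 1 applies. This settles $\kappa\le1$.

Now let $\kappa>1$ and $\Delta<\psi(\gamma_*)$. Shrinking the maximizer in (2) gives $z,w>0$ with

$$
z+\sqrt c\,w=\Delta,\qquad z^2+w^2<1,\qquad w^2<\gamma_*.
$$

Draw $\mu\sim N(0,I)$. Let $P_j$ be the resulting mixture of (3), and $P_0$ the mixture without signal. It suffices to bound the average success probability under $P_1,\dots,P_p$.

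**Information in the choice of rows.** Let $\Gamma$ be the list of indices together with the note. It takes at most $e^B$ values, where $B=n^{1+o(1)}=p^{1-\gamma_*+o(1)}$. Pad the listed non-pilot zeros to $n$ distinct ones, using the smallest unused non-pilot indices. Let $V$ consist of these rows, in index order, and the pilot.

Let $Q$ be the law of $\mu$ together with $n+2m$ conditionally independent $N(\mu,I)$ rows. On $\{\Gamma=g\}$, the rows of $V$ have fixed indices, so

$$P_0\{\Gamma=g,\ (\mu,V)\in\cdot\}\le Q(\cdot).$$

Hence the $P_0$-law of $(\Gamma,\mu,V)$ has density at most $e^B$ with respect to the product of a uniform law and $Q$.

Put $n'=n+2m+1$, let $\hat\mu$ be the sum of the rows of $V$ divided by $n'$, and set $E=\sqrt{n'}(\mu-\hat\mu)$. Under $Q$, the vector $E$ is standard normal and independent of $V$. The chain rule gives

$$
\mathbb E_0\,{\rm KL}\{P_0(E\in\cdot\mid\Gamma,V)\,\|\,N(0,I)\}\le B.\tag{5}
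$$

Let $\bar x$ be the mean of the non-pilot ones. Their deviations from $\bar x$ are independent of everything else and have the same law in all our models. We may therefore take the selector's input to be $(\Gamma,V,T)$, where

$$
T=\sqrt{N_1'}(\bar x-\hat\mu)=\sqrt{N_1'}\,\beta_{\rm t}+Z+\sqrt{c'}E,\qquad c'=N_1'/n'\to c .
$$

Here $Z\sim N(0,I)$ is independent of $(\Gamma,V,E)$.

Put $O_j=(\Gamma,V,T_{-j})$ and $\nu_j=P_0(E_j\in\cdot\mid O_j)$. Let $\nu=N(0,1)$ and $D_j={\rm KL}(\nu_j\|\nu)$. Applying Lemma 2 conditionally on $(\Gamma,V)$ and using (5), we obtain

$$
p^{-1}\sum_j\mathbb E_0D_j\le p^{-\gamma_*+o(1)}.\tag{6}
$$

**Effect of the pilot.** Let $\bar P$ draw $j$ uniformly and then sample from $P_j$. The pair $(O_j,E_j)$ is the same function, under $P_j$ and $P_0$, of $\mu$, the zeros, the pilot ones, $Z$ and the rule's randomness. The joint laws of these variables differ only by the shift of the pilot ones. Their likelihood ratio has second moment $e^{mb^2}=p^{o(1)}$ under $P_0$. This has two consequences.

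- (a) By Cauchy–Schwarz, events determined by $(O_j,E_j)$ whose average $P_0$-probability is $O(p^{-\delta})$, for some $\delta>0$, have $\bar P$-probability tending to zero.
- (b) By Jensen's inequality, the likelihood ratio of $O_j$ has $P_j$-mean at most $p^{o(1)}$. It is thus at most $p^{o_P(1)}$ under $\bar P$.

**The likelihood ratio.** Relative entropy dominates squared Hellinger distance, so $D_j\ge\{\sqrt{\nu_j(I)}-\sqrt{\nu(I)}\}^2$ for every Borel set $I$. We use this twice.

First, $\nu_j(I)\le2\nu(I)+2D_j$. Take $I=\{e:|e|>\delta\sqrt\ell\}$ with any fixed $\delta>0$. By (6) and (a), $E_j=o_P(\sqrt\ell)$ under $\bar P$, and so $T_j=\{\Delta+o_P(1)\}\sqrt{2\ell}$.

Second, take $I=[w\sqrt{2\ell},w\sqrt{2\ell}+1]$, for which $\nu(I)=p^{-w^2+o(1)}$. If $\nu_j(I)<\nu(I)/4$, then $D_j\ge\nu(I)/4$. By (6), this event has average $P_0$-probability at most $p^{w^2-\gamma_*+o(1)}$. By (a), it is negligible under $\bar P$.

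Let $\phi$ be the standard normal density. With high $\bar P$-probability, the $P_0$-conditional density of $T_j$ given $O_j$, evaluated at the observation, is

$$
\int\phi(T_j-\sqrt{c'}e)\,\nu_j(de)\ge\frac{\nu(I)}4\min_{e\in I}\phi(T_j-\sqrt{c'}e)=p^{-w^2-z^2+o_P(1)}.
$$

The $P_j$-conditional density is a mixture of shifts of $\phi$, so it is at most one. Together with (b), this gives $\mathcal L_j\le p^{z^2+w^2+o_P(1)}$ under $\bar P$. Since $z^2+w^2<1$, Lemma 1 completes the proof. ∎

### A.3 Proof of Theorem 2

Choose $\epsilon\in(0,1)$ with $(1+\epsilon)(1+3\epsilon)\Delta^2/(1+c)<1-\epsilon$. Put $\delta=bc/(1+c)$. Let $P_j$ be (3) with $\mu=-\delta e_j$, and let $P_0$ have $F_0=F_1=F=N(0,I)$. For each non-pilot zero, the selector sees either its row or a blank.

Given the pilot, put

$$
k_j(x)=e^{-\delta x_j-\delta^2/2},\quad \rho_0=F\pi,\quad\rho_j=F(\pi k_j),\quad v_j=F(\pi x_j^2),\quad\bar\rho=n/N_0 .
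$$

On $|x_j|\le\ell$ we have $k_j-1=-\delta x_j+O(\delta^2\ell^2)=o(1)$. The region $|x_j|>\ell$ contributes less than any power of $p$ to the integrals involving $k_j$ below. In particular, $\rho_j=\{1+o(1)\}\rho_0+o(1/N_0)$ uniformly in $\pi$. On $\{\rho_0>(1+\epsilon)\bar\rho\}$, Chebyshev's inequality shows that the budget is exceeded with conditional $P_j$-probability tending to one. We may discard this event.

**Few coordinates can be favored.** Suppose $\rho_0\le(1+\epsilon)\bar\rho$. If $k=\lceil\ell^2\rceil$ coordinates had $v_j>(1+3\epsilon)\bar\rho$, summing over them would give

$$
(1+3\epsilon)k\bar\rho<(1+\epsilon)k\rho_0+\mathbb E\{\chi_k^2-(1+\epsilon)k\}_+\le(1+\epsilon)^2k\bar\rho+O(e^{-c_\epsilon k})
$$

for some $c_\epsilon>0$. This is impossible for large $p$, because $\bar\rho\ge p^{-O(1)}$.

The likelihood ratio of the pilot has second moment $p^{o(1)}$. By Cauchy–Schwarz, the probability that $j$ is one of the fewer than $k$ favored coordinates, averaged over $P_1,\dots,P_p$, is at most $p^{o(1)}\sqrt{k/p}\to0$. It remains to consider

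$$\mathcal G_j=\{\rho_0\le(1+\epsilon)\bar\rho,\ v_j\le(1+3\epsilon)\bar\rho\}.$$

**A moment of the likelihood ratio.** Let $g(y)=y^{1+\epsilon}-1-(1+\epsilon)(y-1)$ and $\omega=\epsilon(1+\epsilon)/2$. Then $0\le g(y)\le(y-1)^2$ for $y\ge0$, and $g(y)\sim\omega(y-1)^2$ as $y\to1$. Given the pilot, the likelihood ratio for one zero has $(1+\epsilon)$th moment under $P_0$ equal to

$$
1+F\{\pi g(k_j)\}+(1-\rho_0)\,g\Big(\frac{1-\rho_j}{1-\rho_0}\Big).
$$

On $\mathcal G_j$ we have $F\{\pi(k_j-1)^2\}\le\{1+3\epsilon+o(1)\}\delta^2\bar\rho$. Since $\rho_0\to0$, Cauchy–Schwarz gives $(\rho_j-\rho_0)^2\le\rho_0F\{\pi(k_j-1)^2\}=o(\delta^2\bar\rho)$. The moment is therefore at most $1+\omega\{1+3\epsilon+o(1)\}\delta^2\bar\rho$.

Multiply over the non-pilot zeros, and then integrate the Gaussian likelihood ratios of the ones and the pilot zeros. This yields

$$
\log\mathbb E_0(\mathcal L_j^{1+\epsilon}1_{\mathcal G_j})\le\omega\{1+3\epsilon+o(1)\}\{n\delta^2+N_1(b-\delta)^2\}=\Big\{\frac{\epsilon(1+\epsilon)(1+3\epsilon)\Delta^2}{1+c}+o(1)\Big\}\ell .
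$$

Hence $P_j(\mathcal L_j>p^{1-\epsilon},\mathcal G_j)\le p^{-\epsilon(1-\epsilon)}\mathbb E_0(\mathcal L_j^{1+\epsilon}1_{\mathcal G_j})\to0$ uniformly in $j$. Apply Lemma 1, with $\mathcal C$ the event that the budget is met. ∎

### A.4 Proof of Theorem 3

Say that the run *breaks* at a draw if, just before it, $|J|>n/\ell^7$ or $\|\varphi_t-1\|_\infty>\ell^{-1/4}$. Before the first break there is no clipping, and $\mathbb P_M\varphi_t=1$.

**Linear structure of a block.** Condition on the history up to the start of a block, and suppose the run is unbroken at its first draw. Define $H:\mathbb R^J\to L^2(\mathbb P_M)$ by $Hv=\Lambda^{-1/2}\sum_{h\in J}v_hh$. Then

$$\|Hv\|_\infty\le\ell\sqrt{|J|/\Lambda}\,|v|\le|v|/\ell.$$

So $U=I-HH^*$ satisfies $0\preceq U\preceq I$ and preserves centered functions.

For centered $f$, the conditional mean of $f(X_t)$ is $-S_{t-1}(HH^*f)$. Let $\eta_t(f)$ be $f(X_t)$ minus this mean. Then $S_t(f)=S_{t-1}(Uf)+\eta_t(f)$, and so, before the first break,

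$$
S_t(f)=\sum_{i\le t}\eta_i(U^{t-i}f).\tag{7}
$$

Set $\eta_i=0$ from the first break onward, and let $\tilde S_t(f)$ denote the right side of (7). In later blocks put $\tilde S_t=0$. Thus $\tilde S=S$ until the first break.

For any bounded $Y$ we have $\log\mathbb Ee^{Y-\mathbb EY}\le\mathbb E(e^Y-1-Y)\le\frac12\mathbb E(Y^2e^{|Y|})$. Successive conditioning in (7) gives

$$
\log\mathbb Ee^{\lambda\tilde S_t(f)}\le\frac{(1+\ell^{-1/4})\lambda^2}{2}\exp\Big(|\lambda|\max_{k<t}\|U^kf\|_\infty\Big)\sum_{k<t}\|U^kf\|_2^2.\tag{8}
$$

**General functions.** The sum in (8) is at most $t\|f\|_2^2$. Also $f-U^kf=HH^*\sum_{i<k}U^if$. For $a\in[0,1]$ we have $a\{\sum_{i<k}(1-a)^i\}^2\le k$, so the spectral theorem gives $|H^*\sum_{i<k}U^if|\le\sqrt k\,\|f\|_2$. Therefore

$$\|U^kf\|_\infty\le\|f\|_\infty+\sqrt n\,\|f\|_2/\ell .$$

For $f$ and $\lambda$ as in part 2, the exponential factor in (8) is thus $1+o(1)$, and

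$$
\log\mathbb Ee^{\lambda\tilde S_t(f)}\le\{1+o(1)\}\,t\lambda^2\|f\|_2^2/2.\tag{9}
$$

This bound is uniform in the history, so it adds over blocks. Part 2 follows for any event $\mathcal E$ on which the run does not break.

**Functions in the range of $H$.** We have $U^kHv=H(I-H^*H)^kv$, whose supremum norm is at most $|v|/\ell$. Since $\sum_ka(1-a)^{2k}\le1$ on $[0,1]$, we also have $\sum_k\|U^kHv\|_2^2\le|v|^2$. For $v\ne0$, taking $\lambda=\pm\ell^{3/4}/|v|$ in (8) gives

$$
\mathbb P\{|\tilde S_t(Hv)|>\ell^{3/4}|v|\}\le2\exp(-\ell^{3/2}/3)\tag{10}
$$

for large $p$. This is smaller than any power of $p$.

**The run does not break.** For a pool point $x$, put $v_x=\Lambda^{-1/2}(h(x))_{h\in J}$. Then $|v_x|\le1/\ell$ and $\varphi_{t+1}(x)-1=-S_t(Hv_x)$. By (10) and a union bound over points and draws, the probability that $\varphi_t$ causes the first break tends to zero.

By (9), the sum of the $\tilde S(h)$ over any initial set of blocks exceeds $\sqrt{2\gamma n\ell}$ in absolute value with probability at most $p^{-\gamma+o(1)}$. The expected number of $h\in\mathcal H$ for which this ever happens is at most $p^{1-\gamma+o(1)}$. This is $o(n/\ell^7)$, because $1-\gamma<1/\kappa$. So the probability that $|J|$ causes the first break also tends to zero.

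**The maximum.** Fix $\delta>0$, and use (9) with $t\le\lceil n/\ell\rceil$ and $\lambda=\pm(3/\delta)\sqrt{\ell/n}$. One block contributes more than $\delta\sqrt{n\ell}$ in absolute value to a given $\tilde S(h)$ with probability $O(p^{-3})$. With high probability, each $h$ therefore enters $J$, if at all, with absolute sum at most $\sqrt{2\gamma n\ell}+\delta\sqrt{n\ell}$.

Once in $J$, the function $h$ equals $Hv$ with $|v|=\sqrt\Lambda$. By (10), with high probability and for all such $h$, the later blocks together contribute at most $\lceil\ell\rceil\ell^{3/4}\sqrt\Lambda=o(\sqrt{n\ell})$. Functions that never enter $J$ satisfy the bound by construction. Let $\delta$ decrease to zero slowly, and let $\mathcal E$ be the intersection of these events with the event of no break. ∎

### A.5 Proof of Theorem 4

Take any sequence of models in $\mathcal P(\Delta)$. By invariance, assume $x=x^\circ$. Write $x_0=1$ and $\tilde x=(1,x^{\rm T})^{\rm T}$.

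Assumption 2 bounds $\|R\|_{\rm op}$, $|\beta_{\rm t}|$ and $a_{\rm t}=\log F_1e^{-x^{\rm T}\beta_{\rm t}}$. Hence $dF_0/dF_1$ is bounded in $L^2(F_1)$. By Cauchy–Schwarz, unit linear forms are uniformly sub-Gaussian under any law with such a density. With high probability, all covariate values in the data are therefore $O(\sqrt\ell)$.

**Lemma 3.** *Let $L$ be a logistic log-likelihood with offsets and with covariate values $O(\sqrt\ell)$. Let $k/\ell^3\to\infty$, and let $\theta_*$ have at most $s$ nonzero slopes. Suppose every entry of $\dot L(\theta_*)$ is uniformly $O(\sqrt{k\ell})$. Suppose also that, for a constant $c_0>0$, $-v^{\rm T}\ddot L(\theta_*)v\ge c_0k|v|^2$ whenever $v$ has at most $2s$ nonzero slopes. Then, uniformly over such $v$ with $|v|=O(\sqrt{\ell/k})$,*

$$
L(\theta_*+v)-L(\theta_*)=\dot L(\theta_*)^{\rm T}v+\tfrac12\{1+o(1)\}\,v^{\rm T}\ddot L(\theta_*)v .
$$

*Moreover, every $\theta$ with at most $s$ nonzero slopes and $L(\theta)\ge L(\theta_*)-O(\ell)$ satisfies $|\theta-\theta_*|=O(\sqrt{\ell/k})$.*

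*Proof.* Changing a log odds by $t$ changes the Bernoulli variance by a factor between $e^{-|t|}$ and $e^{|t|}$. Here $t=o(1)$ uniformly, which gives the expansion. On the sphere $|v|=C\sqrt{\ell/k}$, the increment is at most $\{O(C)-c_0C^2/3\}\ell$. Take $C$ large and use concavity along rays. ∎

**Step 1: the pilot.** At $(a_{\rm t},\beta_{\rm t})$, the pilot score has mean zero, and the expected negative Hessian is $mF_1\{\tilde x\tilde x^{\rm T}/(1+e^{a_{\rm t}+x^{\rm T}\beta_{\rm t}})\}$. Its smallest eigenvalue is of order $m$, because $F_1\tilde x\tilde x^{\rm T}\succeq I/K$, fourth moments of unit linear forms are bounded, and the exponent is bounded in probability. Bernstein's inequality bounds all entrywise deviations of the score and Hessian by $O(\sqrt{m\ell})$ with high probability. Lemma 3 then gives

$$|\hat a-a_{\rm t}|+|\hat\beta_{\rm pl}-\beta_{\rm t}|=O(\sqrt{\ell/m})=o(1).$$

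From now on we condition on such a pilot.

**Step 2: the pool.** Given its size $M$, the pool is an independent sample from $G$, where $dG=\pi\,dF_0/F_0\pi$. Its density $r=dG/dF_1$ equals $r_0/F_1r_0$, with

$$
r_0(x)=\min\big\{\rho^{-1}e^{-a_{\rm t}-x^{\rm T}\beta_{\rm t}},\ e^{\hat a-a_{\rm t}+x^{\rm T}(\hat\beta_{\rm pl}-\beta_{\rm t})}\big\}.
$$

Since $\rho\to0$, the function $r_0$ tends to one in $F_1$-probability. It is bounded in $L^4(F_1)$, so $F_1r_0\to1$ and $r\to1$ in $L^2(F_1)$. It follows that $F_0\pi\sim\rho$, and hence $M/n\to\infty$ in probability. By Cauchy–Schwarz, $|Gx|\to0$ and $\|{\rm Cov}_G(x)-R\|_{\rm op}\to0$.

With high probability, all pool means and covariances are within $O(\sqrt{\ell/M})$ of those of $G$. An edge then requires a $G$-covariance of magnitude at least $1/(2\ell)$. The rows of ${\rm Cov}_G(x)$ have bounded norm, so all degrees are $O(\ell^2)$. We conclude that:

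- $|\mathcal H|=p\ell^{O(1)}$, and only $\ell^{O(1)}$ covariates lie within graph distance $s$ of $\mathcal A$;
- $R_{jk}=o(1)$ uniformly over distinct nonadjacent $j,k$;
- each $h\in\mathcal H$ equals $u^{\rm T}(x-\mathbb P_Mx)$, with $\|u\|_0\le s$, $u^{\rm T}Ru=1+o(1)$ and $\|h\|_\infty\le\ell$.

Thus Theorem 3 applies conditionally on the pool.

**Step 3: the noise.** Let $\mathbb P_1$ and $\mathbb P_n$ be the empirical laws of the non-pilot ones and of the draws. Put

$$
Z=\sqrt{\frac{N_1'}{2\ell}}\,\mathbb P_1x,\qquad W=\sqrt{\frac n{2\ell}}\,(\mathbb P_n-\mathbb P_M)x,\qquad\zeta=Z-\sqrt c\,W .
$$

Condition on the pool, and let $u$ correspond to some $h\in\mathcal H$. Sub-Gaussianity gives $\log F_1e^{\lambda u^{\rm T}x}=\lambda^2u^{\rm T}Ru/2+O(|\lambda|^3)$ as $\lambda\to0$. The vector $Z$ is independent of the draws. By part 2 of Theorem 3, for fixed real $z,w$,

$$
\mathbb E\big[\exp\{2\ell(z\,u^{\rm T}Z+w\,u^{\rm T}W)\}1_{\mathcal E}\big]\le p^{z^2+w^2+o(1)}.\tag{11}
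$$

Let $(z,w)$ now be the maximizer in (2), so that $z^2+w^2=1$. Apply Markov's inequality to (11) with all four choices of signs, and take a union bound. This gives $z|u^{\rm T}Z|+w|u^{\rm T}W|\le1+o_P(1)$ uniformly over $\mathcal H$.

The number $\sqrt c-w/z$ is nonnegative, and it vanishes unless $w=\sqrt\gamma$. Part 1 of Theorem 3 therefore yields

$$
|u^{\rm T}\zeta|\le\frac{z|u^{\rm T}Z|+w|u^{\rm T}W|}{z}+\Big(\sqrt c-\frac wz\Big)|u^{\rm T}W|\le\frac1z+\Big(\sqrt c-\frac wz\Big)w+o_P(1)=\psi(\gamma)+o_P(1).
$$

The integer combinations form an $O(1/\ell)$-net of directions on each connected set. Hence, uniformly over $d$ supported in a connected set of size at most $s$,

$$
|d^{\rm T}\zeta|\le\{\psi(\gamma)+o_P(1)\}\sqrt{d^{\rm T}Rd}.\tag{12}
$$

Union bounds in (11) also show that all entries of $Z$ and $W$ are uniformly $O_P(1)$, and that

$$
\max\{|\zeta_j|:\ j\text{ is within graph distance }s\text{ of }\mathcal A\}=o_P(1).\tag{13}
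$$

**Step 4: expansion of the objective.** We first record a deviation bound. Consider at most $(p+1)^2$ functions determined by the pilot. Suppose each satisfies $|f|\le1+x_j^2+x_k^2$ for some $j,k$, and $F_1f^2,Gf^2\le\sigma^2$ for a fixed $\sigma>0$. Then, with high probability,

$$
\max_f\big\{|(\mathbb P_1-F_1)f|+|(\mathbb P_n-G)f|\big\}\le C\sigma\sqrt{\ell/n},\tag{14}
$$

where $C$ does not depend on $\sigma$.

To see this, truncate $f$ at $\pm\ell^2/2$. With high probability this changes no observed value, and it changes the means by less than any power of $p$. Bernstein's inequality handles $\mathbb P_1-F_1$ and $\mathbb P_M-G$, and gives $\mathbb P_Mf^2\le2\sigma^2$. Part 2 of Theorem 3, applied to $f-\mathbb P_Mf$ with $\lambda=\pm\sigma^{-1}\sqrt{\ell/n}$, handles $\mathbb P_n-\mathbb P_M$.

Put $c_N=N_1'/n$ and $\theta_*=(a_{\rm t}+\log(c_NF_0\pi),\,\beta_{\rm t})$. The fitted probability at $\theta_*$ is $q=c_N/(c_N+r)$, so $N_1'(1-q)\,dF_1=nq\,dG$. Consequently

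$$
\dot L_j(\theta_*)=N_1'(\mathbb P_1-F_1)\{(1-q)x_j\}-n(\mathbb P_n-G)(qx_j),\qquad0\le j\le p .
$$

Let $\bar q=c_N/(1+c_N)$. The second moments of $(q-\bar q)x_j$ under $F_1$ and $G$ tend to zero uniformly in $j$. By (14) with arbitrarily small $\sigma$, replacing $q$ by $\bar q$ costs $o_P(\sqrt{n\ell})$. So does then replacing $Gx_j$ by $\mathbb P_Mx_j$, since $M/n\to\infty$. With $\zeta_0=0$, we obtain, uniformly in $j$,

$$
\dot L_j(\theta_*)=\frac{\sqrt{2N_1\ell}}{1+c}\{\zeta_j+o_P(1)\}.
$$

Applying (14) to $q(1-q)x_jx_k$ and using Step 2 shows that $-\ddot L(\theta_*)/N_1$ equals ${\rm diag}(1,R)/(1+c)$ up to a uniform entrywise error $o_P(1)$.

Write $\theta=\theta_*+\sqrt{2\ell/N_1}\,(d_0,d)$. By Lemma 3, uniformly over bounded $(d_0,d)$ with $\|d\|_0\le2s$,

$$
\frac{1+c}{\ell}\{L(\theta)-L(\theta_*)\}=2d^{\rm T}\zeta-d^{\rm T}Rd-d_0^2+o_P(1).\tag{15}
$$

The penalty is $O(\ell)$. Lemma 3 therefore also shows that, with high probability, a penalized maximizer exists and every such maximizer has bounded $(d_0,d)$.

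**Step 5: the selected set.** As in graphlet screening (Jin et al., 2014), split the graph induced on $\hat{\mathcal A}\cup\mathcal A$ into connected components. Let $\mathcal D$ be the union of the components that do not meet $\mathcal A$, and put $\mathcal B=\hat{\mathcal A}\setminus\mathcal D$. Let $d'$ be the maximizer's $d$ with its entries in $\mathcal D$ set to zero.

In (15), the cross terms between components are $o(1)$. By (12), each component of $\mathcal D$ contributes at most $\psi(\gamma)^2+o_P(1)$. By (13), $d'^{\rm T}\zeta=o_P(1)$. Comparing the penalized objective at its maximizer and at $\theta_*$ gives

$$
\{\tau^2-\psi(\gamma)^2\}|\mathcal D|+\big[d'^{\rm T}Rd'+\tau^2(|\mathcal B|-|\mathcal A|)\big]\le o_P(1).\tag{16}
$$

The square bracket is nonnegative if $\mathcal B=\mathcal A$. Otherwise it is bounded away from zero:

- If $|\mathcal B|>|\mathcal A|$, it is at least $\tau^2$.
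- If $|\mathcal B|<|\mathcal A|$, Assumption 3 gives $d'^{\rm T}Rd'\ge\Delta^2(|\mathcal A|-|\mathcal B|)$, so it is at least $\Delta^2-\tau^2$.
- If the sizes agree, some $j\in\mathcal A$ is missed. Assumption 3, applied to $\beta_{\rm t}$ with its $j$th entry set to zero, gives $|d'_j|\ge\Delta$. The bracket is then at least $\Delta^2/K$.

Thus (16) forces $\mathcal B=\mathcal A$ and $\mathcal D=\emptyset$ with high probability. ∎

**Proof of Remark 2.** Part 2 of Theorem 3 holds for unmonitored functions as well. Hence (11) holds for the full family in step 3 of Algorithm 2, whichever subfamily is monitored. Taking $w^2=c/(1+c)$ gives (12) with $\sqrt{1+c}$ in place of $\psi(\gamma)$. This proves the claim for no monitoring.

If the covariates themselves are monitored, singletons retain the constant $\psi(\gamma)$. For $c\le1$, a component of $\mathcal D$ of size $k\ge2$ contributes at most $1+c+o_P(1)$, and $1+c\le2\le k\psi(\gamma)^2$. So (16) is unchanged. ∎

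## References

Alweiss, R., Liu, Y. P., and Sawhney, M. (2021). Discrepancy minimization via a self-balancing walk. *STOC*. arXiv:2006.14009.

Bakry, D., Gentil, I., and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Braverman, M., Garg, A., Ma, T., Nguyen, H. L., and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*. arXiv:1506.07216.

Butucea, C., Ndaoud, M., Stepanova, N. A., and Tsybakov, A. B. (2018). Variable selection with Hamming loss. *Annals of Statistics* **46**, 1837–1875.

Deville, J.-C. and Tillé, Y. (2004). Efficient balanced sampling: the cube method. *Biometrika* **91**, 893–912.

Dwivedi, R., Feldheim, O. N., Gurel-Gurevich, O., and Ramdas, A. (2019). The power of online thinning in reducing discrepancy. *Probability Theory and Related Fields* **174**, 103–131.

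Fithian, W. and Hastie, T. (2014). Local case-control sampling: efficient subsampling in imbalanced data sets. *Annals of Statistics* **42**, 1693–1724.

Gao, Z. (2019). Phase transitions in genome-wide association studies and categorical variable screenings. arXiv:1910.05701.

Imberg, H., Axelson-Fisk, M., and Jonasson, J. (2023). Optimal subsampling designs. arXiv:2304.03019.

Jin, J., Zhang, C.-H., and Zhang, Q. (2014). Optimality of graphlet screening in high dimensional variable selection. *Journal of Machine Learning Research* **15**, 2723–2772.

Lovett, S. and Meka, R. (2015). Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing* **44**, 1573–1582.

Shen, X., Pan, W., and Zhu, Y. (2012). Likelihood-based selection and sharp parameter estimation. *Journal of the American Statistical Association* **107**, 223–232.

Spencer, J. (1985). Six standard deviations suffice. *Transactions of the American Mathematical Society* **289**, 679–706.

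Wang, H. (2020). Logistic regression for massive data with rare events. *ICML*, 9829–9836.

Wang, H., Zhang, A., and Wang, C. (2021). Nonuniform negative sampling and log odds correction with rare events data. *NeurIPS* **34**.

Wang, J., Wang, H., Zhang, Q., and Zhang, H. H. (2026). Scale-invariant optimal sampling for rare-events data with sparse models. arXiv:2608.22597.

Wang, M., Jiang, R., and Yu, K. (2026). Optimal subsampling with variable selection for single-index models. arXiv:2612.08552.
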